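# Learning with User-Level Privacy: Optimal Convex Rates That Do Not Depend on δ

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic convex optimization under user-level $(\varepsilon,\delta)$-differential privacy, with $n$ users holding $m$ samples each. Suppose that the domain has dimension $d$ and diameter $R$, and that the gradient noise is $\sigma^2$-sub-Gaussian. We show that once $n\ge C\log(1/\delta)/\varepsilon$, one can achieve excess risk

$$O\Big(\frac{R\sigma\sqrt d}{\sqrt{nm}}+\frac{R\sigma d}{n\sqrt m\,\varepsilon}\sqrt{\log(e+n\varepsilon/d)}\Big)$$

plus a term exponentially small in $n\varepsilon$. The rate involves neither $\delta$ nor the Lipschitz constant, and it requires no smoothness. It is minimax optimal up to a constant factor when $\varepsilon$ is fixed or $d\ge n\varepsilon$. For losses that are only $G$-Lipschitz, we obtain the optimal rate $O(GR\sqrt d/(n\sqrt m\,\varepsilon))$, again with no logarithm, when $C\log(m/\delta)\le n\varepsilon\le\min\{m,\sqrt d\}$. Our main algorithm draws a single sample from a pointwise min–max of Gibbs densities built on subsets of the users. Our algorithms take exponential time.

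## 1 Introduction

When each person contributes many training examples, differential privacy (DP) [12] should cover all of that person's examples at once. Levy et al. [17] showed that under this *user-level* constraint, additional samples per user still reduce the cost of privacy.

Their main result concerns stochastic convex optimization (SCO) with smooth, $G$-Lipschitz losses whose gradients are $\sigma^2$-sub-Gaussian. Write $\widetilde G=\sigma\sqrt d$ and $\underline G=\min\{G,\widetilde G\}$. Given polynomially many users, they prove the upper and lower bounds

$$\tilde O\Big(\frac{R\sqrt{G\underline G}}{\sqrt{nm}}+\frac{R\widetilde G\sqrt d}{n\sqrt m\,\varepsilon}\Big)\qquad\text{and}\qquad\Omega\Big(\frac{R\underline G}{\sqrt{nm}}+\frac{R\underline G\sqrt d}{n\sqrt m\,\varepsilon}\Big).$$

These agree up to logarithms when $G\asymp\widetilde G$. The other cases were left open.

Later work removed smoothness and reduced the number of users. The published bounds still have two sources of slack. They scale with the size of the gradients, which can be far larger than the size of the noise. They also multiply the privacy term by at least $\sqrt{\log(1/\delta)}$. The second factor looks hard to avoid: for bounded data and $m=1$, it is necessary already for mean estimation [25, 26].

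We show that both can be removed in the setting of [17]. The parameter $\delta$ determines how many users are needed, and beyond that threshold it has no effect on our risk bound. In particular, one may take $\delta=e^{-cn\varepsilon}$ at no cost.

### 1.1 Our Contributions and Related Work

**Sampling from interleaved densities (Section 3).** We give a private sampler for any increasing sequence of unnormalized densities that shifts by at most one index when a user is replaced. For indicator functions, this is a version of the restricted exponential mechanism of Brown et al. [9] and Liu et al. [19]. That mechanism rests on propose-test-release [11], and our test follows the volume comparisons of [9, 2]. The mean estimators of [9, 19] already pay only additively for $\log(1/\delta)$, but they need $n\gtrsim d/\varepsilon$.

**Optimization with few users (Section 4).** The main new step handles $n\lesssim d/\varepsilon$. We form the regularized Gibbs density of Gopi et al. [15] on every subset of users of a given size, and take a min–max of these densities at each point. Taking extrema over subsets to make a statistic monotone is an idea from the shifted inverse mechanism and its extensions [13, 18, 24]. We prove that the resulting function retains enough mass, through a dimension-free vector balancing argument. This needs only second moments of the noise (Theorem 2).

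**Optimal stochastic convex optimization (Section 5).** Theorem 3 gives the rate stated in the abstract. It strengthens the main theorem of [17] in four ways.

- It replaces $\sqrt{G\underline G}$ by $\widetilde G$, closing the gap left open for $G\gg\widetilde G$.
- It removes every logarithm from the rate when $\varepsilon$ is fixed or $d\ge n\varepsilon$.
- It needs no smoothness and only $O(\log(1/\delta)/\varepsilon)$ users.
- It keeps the homogeneous rate when the users' expected gradients differ by as much as $\sigma\sqrt{d/(nm)}$.

After [17], user-level SCO was studied in [23, 6, 14, 3, 21]. The closest bound for Lipschitz losses is that of Asi and Liu [3],

$$O\Big(\frac{GR}{\sqrt{nm}}+\frac{GR\sqrt d\,\log(ndm/\delta)}{n\sqrt m\,\varepsilon}\Big)\qquad\text{for } n\gtrsim\frac{\log(ndm/\delta)}{\varepsilon}.$$

Lowy et al. [21] attain this rate, up to logarithms, with fewer gradient evaluations. Lowy [20] replaces $G$ by uncentered moments of the sample Lipschitz constants, with polylogarithmic factors in both the risk and the number of users. Afzali et al. [1] give dataset-wise guarantees for the empirical loss.

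Theorem 3 improves on the bound of [3] when $G\gtrsim\sigma\sqrt d$. Corollary 1 removes its logarithm under the same assumptions on the loss, when $n\varepsilon\le\min\{m,\sqrt d\}$. To our knowledge, these are the first optimal rates for private SCO that are free of $\delta$ in the regime $n\ll d/\varepsilon$. The improvement is statistical: the algorithms of [3, 21] run in polynomial time, and ours do not.

## 2 Preliminaries

**Notation.** The letters $C$ and $c$ denote positive universal constants, which may change between occurrences. Norms without a subscript are Euclidean. For a function $h$ on $\Theta$, we write $\operatorname{osc}(h)=\sup h-\inf h$. The target privacy parameters satisfy $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$.

A dataset is $\mathcal S=(S_1,\dots,S_n)$ with $S_u\in\mathcal Z^m$. Two datasets are *neighbors* if they differ in at most one $S_u$.

**Definition 1 (User-level DP).** An algorithm $\mathsf A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathsf A(\mathcal S)\in O)\le e^\varepsilon\,\mathbb P(\mathsf A(\mathcal S')\in O)+\delta$ for all neighbors $\mathcal S,\mathcal S'$ and all measurable $O$.

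Integrating over level sets shows that, for bounded $\phi\ge0$,

$$\mathbb E\,\phi(\mathsf A(\mathcal S))\le e^\varepsilon\,\mathbb E\,\phi(\mathsf A(\mathcal S'))+\delta\sup\phi.\tag{1}$$

**Distributional assumptions.** Privacy must hold for every dataset. For utility, the users are independent and $S_u$ consists of $m$ i.i.d. draws from $P_u$. Risk is measured under a distribution $P_0$. The *homogeneous setting* is the case $P_u=P_0$ for all $u$.

### 2.1 Stochastic convex optimization

The set $\Theta\subset\mathbb R^d$ is compact and convex, with diameter at most $R$. We assume that it has nonempty interior, since otherwise we can work in its affine hull. We fix a point $\theta_0\in\Theta$.

Each loss $\ell(\cdot;z)$ is finite and convex on a neighborhood of $\Theta$, and $\nabla\ell$ is a jointly measurable choice of subgradient. Losses and subgradients are integrable under $P_0,\dots,P_n$. We write

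$$F_u(\theta)=\mathbb E_{P_u}\ell(\theta;Z),\qquad F=F_0,\qquad f_u(\theta)=\frac1m\sum_{z\in S_u}\ell(\theta;z),$$

and $\nabla F_u(\theta)=\mathbb E_{P_u}\nabla\ell(\theta;Z)$. A set of users used as a subscript denotes an average, as in $f_V=|V|^{-1}\sum_{u\in V}f_u$. Let $\theta^*$ minimize $F$ on $\Theta$. The excess risk of $\mathsf A$ is

$$\operatorname{Risk}(\mathsf A)=\mathbb E\,F(\mathsf A(\mathcal S))-F(\theta^*).$$

**Assumptions on the loss.** Let $\xi_u(\theta)=\nabla\ell(\theta;Z)-\nabla F_u(\theta)$ with $Z\sim P_u$. Each assumption below is required for all $u\in[n]$, $\theta\in\Theta$ and $v\in\mathbb R^d$. The parameters are known to the algorithm, and $\sigma,\nu>0$.

**Assumption 1 (Limited heterogeneity).** $\|\nabla F(\theta)\|\le G$ and $\|\nabla F_u(\theta)-\nabla F(\theta)\|\le\zeta$.

**Assumption 2 (Sub-Gaussian noise).** $\mathbb E\exp\langle v,\xi_u(\theta)\rangle\le\exp(\sigma^2\|v\|^2/2)$.

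**Assumption 3 (Second moments).** $\mathbb E\langle v,\xi_u(\theta)\rangle^2\le\sigma^2\|v\|^2$ and $\mathbb E\|\xi_u(\theta)\|^2\le\nu^2$. Also $\|\xi_u(\theta)\|\le B$ almost surely, where $B\in(0,\infty]$ may be infinite.

Assumption 2 implies Assumption 3 with $\nu=\sigma\sqrt d$ and $B=\infty$. If every loss is $G$-Lipschitz, Assumption 3 holds with $\sigma=\nu=G$ and $B=2G$. For such losses, the condition $\|P_u-P_0\|_{\mathsf{TV}}\le\Delta$ of [17] gives $\zeta=2G\Delta$.

We pass from gradients to function values through the identity

$$\ell(\theta;z)-\ell(\theta';z)=\int_0^1\big\langle\nabla\ell(\theta'+t(\theta-\theta');z),\,\theta-\theta'\big\rangle\,dt.\tag{2}$$

By Jensen's inequality, this increment has variance at most $\sigma^2\|\theta-\theta'\|^2$ under Assumption 3. After centering, it is $\sigma^2\|\theta-\theta'\|^2$-sub-Gaussian under Assumption 2.

### 2.2 Standard tools

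**Fact 1 (Subsampling [5]).** Running an $(\varepsilon_1,\delta_1)$-DP algorithm on $N$ of the $n$ users, chosen uniformly without replacement, is $\big(\frac Nn(e^{\varepsilon_1}-1),\frac Nn\delta_1\big)$-DP.

**Fact 2 (Poincaré and log-Sobolev inequalities; see [7]).** Let $q\propto e^{-\Phi}$ be a density on $\Theta$, where $\Phi$ is $\mu$-strongly convex. Let $h$ be Lipschitz and let $q'\propto qe^h$. Then

$$\operatorname{Var}_q(h)\le\frac1\mu\mathbb E_q\|\nabla h\|^2,\qquad D_{\rm kl}(q'\,\|\,q)\le\frac1{2\mu}\mathbb E_{q'}\|\nabla h\|^2.$$

**Fact 3 (Dudley's inequality [27, Theorem 8.1.6]).** Let $h$ be a random continuous function on $\Theta$ whose increments $h(\theta)-h(\theta')$ are centered and $s^2\|\theta-\theta'\|^2$-sub-Gaussian. For $t\ge0$, with probability at least $1-2e^{-t}$ we have $\operatorname{osc}(h)\le CsR\sqrt{d+t}$.

We also use symmetrization, the contraction principle and McDiarmid's inequality in their usual forms [8].

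## 3 Private Sampling from Interleaved Densities

Both of our optimization algorithms are instances of one sampler.

**Definition 2 (Ladder).** A *ladder of height $3k$* assigns to each dataset $\mathcal S$ bounded measurable functions $b_0^{\mathcal S},\dots,b_{3k}^{\mathcal S}:\Theta\to[0,\infty)$ such that $b_j^{\mathcal S}\le b_{j+1}^{\mathcal S'}$ pointwise, for all $j<3k$ and all neighbors $\mathcal S,\mathcal S'$.

A dataset is its own neighbor, so $b_0\le\dots\le b_{3k}$. We write $M_j=\int_\Theta b_j$.

> **Algorithm 1: LadderSample$(b_0,\dots,b_{3k};\eta)$**
>
> 1. Let $\Gamma$ be the largest $g\in\{0,\dots,k\}$ with $0<M_{2k+g}\le e^{\eta k/2}M_{k-g}$. If there is none, let $\Gamma=-1$.
> 2. Draw $W\in\{1,\dots,k\}$ with $\mathbb P(W=w)\propto e^{\eta\min\{w-1,\,k-w\}}$.
> 3. If $\Gamma<W$, return $\theta_0$.
> 4. Otherwise, return a sample from the density $q\propto\sum_{j=0}^{2k}e^{-\eta j}b_j$.

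**Theorem 1.** *For any ladder, $k\ge1$ and $\eta>0$, Algorithm 1 is $(3\eta,\,4e^{\eta-\eta k/2})$-DP. If $0<M_{3k}\le e^{\eta k/2}M_0$, it always reaches step 4, and $q\le b_{3k}/M_0$.*

The proof is in Appendix A. The utility condition compares only two integrals, and it allows their ratio to be exponential in $k$.

## 4 Optimization with Few Users

We now build a ladder whose mass ratio does not depend on the dimension. Under Assumptions 1 and 3, define

$$\kappa=\min\Big\{\frac\sigma{\sqrt m},\frac Bm\Big\},\qquad \rho=2\kappa+\zeta+\frac9{\sqrt k}\Big(\frac{8\nu}{\sqrt m}+\zeta\Big).\tag{3}$$

> **Algorithm 2: Min–max Gibbs sampling**
>
> 1. Let $k=\lfloor e^{-48}n\varepsilon/256\rfloor$ and $N=256k$. Keep $N$ uniformly random users and label them $1,\dots,N$.
> 2. With $\rho$ as in (3), set $\lambda=\dfrac{256\rho}R\sqrt{1+\dfrac dk}$ and $\beta=\dfrac{\lambda k}{(256\rho)^2}$.
> 3. For each $V\subset[N]$ of size $k$, let $p_V$ be the probability density on $\Theta$ proportional to $\exp\big(-\beta f_V(\theta)-\frac{\beta\lambda}2\|\theta-\theta_0\|^2\big)$.
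> 4. For $j=0,\dots,3k$, let
> $$b_j(\theta)=\min_{U\subset[N],\ |U|=N-3k+j}\ \ \max_{V\subset U,\ |V|=k}p_V(\theta).$$
> 5. Return LadderSample$(b_0,\dots,b_{3k};16)$.

**Theorem 2 (Few users).** *If $n\ge C\log(1/\delta)/\varepsilon$, Algorithm 2 is $(\varepsilon,\delta)$-DP. Under Assumptions 1 and 3, its excess risk is at most*

$$CR\left[\sqrt{1+\frac d{n\varepsilon}}\,\Big(\frac\nu{\sqrt{nm\varepsilon}}+\kappa+\zeta\Big)+\frac\sigma{\sqrt m}+Ge^{-cn\varepsilon}\right].$$

The bound $M_{3k}\le\binom Nk$ is immediate, so the difficulty is to bound $M_0$ from below. Deleting a constant fraction of the users can shift the average gradient by order $\sigma/\sqrt m$, which may be much larger than $\rho$. The next proposition shows that the inner maximum can undo every such shift.

**Proposition 1 (Balanced subsets).** *Let $N=256k$ and let Assumptions 1 and 3 hold. Fix a probability density $p$ on $\Theta$ that does not depend on the data. Put $H=L^2(p;\mathbb R^d)$ and $X_u=\nabla f_u-\nabla F\in H$. With probability at least $1-e^{-k/8}$, every $U\subset[N]$ with $|U|\ge N-3k$ contains a set $V$ of size $k$ such that*

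$$\|X_V\|_H\le\rho\qquad\text{and}\qquad\max_{u\in V}\|X_u\|_H\le\sqrt k\,\rho.$$

*Proof sketch of Theorem 2.* Apply Proposition 1 with $p$ equal to the Gibbs density of the population risk. Fact 2 gives a common lower bound, of mass $e^{-O(k)}$, on the densities $p_V$ of all balanced sets. Hence the test passes, and the output density is at most $e^{O(k)}$ times the average of the $p_V$. The output therefore nearly minimizes some $f_V$. As in [6, 3], privacy then controls the dependence of the output on each user. Appendix B contains both proofs.

**Corollary 1.** *Consider the homogeneous setting with $n\ge C\log(1/\delta)/\varepsilon$.*

1. *If every loss is $G$-Lipschitz and $C\log m\le n\varepsilon\le\min\{m,\sqrt d\}$, Algorithm 2 has excess risk at most $CGR\sqrt d/(n\sqrt m\,\varepsilon)$.*
2. *If $\|\nabla F\|\le G$, the noise has covariance at most $\sigma^2I_d$, and $n\varepsilon\le d$, its excess risk is at most $CR\sigma d/(n\sqrt m\,\varepsilon)+CGRe^{-cn\varepsilon}$.*

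*Proof.* In both cases $\sqrt{1+d/(n\varepsilon)}\le\sqrt{2d/(n\varepsilon)}$. For the first claim, take $\sigma=\nu=G$ and $B=2G$. Then $\kappa\le2G/m\le2G/\sqrt{nm\varepsilon}$, and $e^{-cn\varepsilon}\le1/\sqrt m\le\sqrt d/(n\sqrt m\,\varepsilon)$. For the second, take $\nu=\sigma\sqrt d$ and $B=\infty$, so that $\kappa=\sigma/\sqrt m\le\nu/\sqrt{nm\varepsilon}$. ∎

## 5 Stochastic Convex Optimization with User-level Privacy

We now state the main upper bound and a lower bound to compare it with.

**Theorem 3 (Upper bound for SCO).** *Let $n\ge C\log(1/\delta)/\varepsilon$. There is a user-level $(\varepsilon,\delta)$-DP algorithm $\mathsf A$ such that, under Assumptions 1 and 2,*

$$\operatorname{Risk}(\mathsf A)\le CR\left[\frac{\sigma\sqrt d}{\sqrt{nm}}+\frac{\sigma d}{n\sqrt m\,\varepsilon}\sqrt{\log\Big(e+\frac{n\varepsilon}d\Big)}+\zeta\sqrt{1+\frac d{n\varepsilon}}+Ge^{-cn\varepsilon}\right].$$

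**Theorem 4 (Lower bound for SCO).** *Let $\delta\le\varepsilon/\sqrt d$ and $G\ge2\sigma\sqrt d$. There are a domain of diameter $R$ and a linear $G$-Lipschitz loss with the following property. For every user-level $(\varepsilon,\delta)$-DP algorithm $\mathsf A$, some homogeneous instance satisfying Assumption 2 has $\operatorname{Risk}(\mathsf A)\ge c\,\mathfrak r$, where*

$$\mathfrak r=R\min\Big\{G,\ \frac{\sigma\sqrt d}{\sqrt{nm}}+\frac{\sigma d}{n\sqrt m\,\varepsilon}\Big\}.$$

The rate in Theorem 4 is due to [17]. We include a proof because our claims of optimality depend on its exact conditions. Taking $\sigma=G/(2\sqrt d)$ shows that, for $\delta\le\varepsilon/\sqrt d$, the first bound of Corollary 1 is optimal whenever it is below the trivial bound $GR$.

**Corollary 2 (Minimax rate).** *Suppose that $G\ge2\sigma\sqrt d$, $\delta\le\varepsilon/\sqrt d$ and $n\varepsilon\ge C\log(G\sqrt m/(\sigma\delta))$. In the homogeneous setting, the minimax excess risk under Assumptions 1 and 2 lies between $c\,\mathfrak r$ and $C\sqrt{\log(e/\varepsilon)}\,\mathfrak r$. If $d\ge n\varepsilon$, it is at most $C\mathfrak r$. The same bounds hold for the subclass of smooth $G$-Lipschitz losses.*

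*Proof.* The condition on $n$ gives $Ge^{-cn\varepsilon}\le C\sigma/(n\sqrt m\,\varepsilon)$. With $x=n\varepsilon/d$ we have $\log(e+x)\le\log(e/\varepsilon)+\varepsilon x$, and hence

$$x^{-1}\sqrt{\log(e+x)}\le x^{-1}\sqrt{\log(e/\varepsilon)}+\sqrt{d/n}.$$

Every algorithm has risk at most $GR$. Now apply Theorems 3 and 4. ∎

### 5.1 Upper bound: sampling from certified sublevel sets

Theorem 2 covers $n\varepsilon<180d$. With more users we can afford a mass ratio exponential in $d$, and a ladder of indicator functions suffices. This part follows the robustness-to-privacy approach of [19, 4, 16]. Write $\operatorname{gap}_U(\theta)=f_U(\theta)-\min_\Theta f_U$.

> **Algorithm 3: Sampling from certified sublevel sets**
>
> 1. Let $k=\lfloor n/6\rfloor$, $\eta=\varepsilon/3$ and $j_0=12d/\eta$. For a sufficiently large universal constant $C_0$, set
> $$\alpha=C_0R\Big[\zeta+\frac{\sigma\sqrt d}{\sqrt{nm}}+\frac{\sigma d}{n\sqrt m\,\varepsilon}\sqrt{\log(e+n\varepsilon/d)}\Big],\qquad\alpha_j=\alpha\Big(1+\frac j{j_0}\Big).$$
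> 2. Say that $T\subset[n]$ *certifies* $\theta$ if $\operatorname{gap}_U(\theta)\le2\alpha_{n-|U|}$ for all $U\subset T$ with $|U|\ge n-3k$.
> 3. For $j=0,\dots,3k$, let $K_j$ be the set of points certified by some $T$ of size $n-j$.
> 4. Return LadderSample$(\mathbf 1_{K_0},\dots,\mathbf 1_{K_{3k}};\eta)$.

**Proposition 2 (Many users).** *If $n\varepsilon\ge\max\{180d,\ C\log(1/\delta)\}$, Algorithm 3 is $(\varepsilon,\delta)$-DP. Under Assumptions 1 and 2, its excess risk is at most $C\alpha+2GRe^{-n\varepsilon}$.*

We prove the proposition in Appendix C.1.

*Proof of Theorem 3.* If $n\varepsilon\ge180d$, apply Proposition 2. Otherwise apply Theorem 2 with $\nu=\sigma\sqrt d$ and $B=\infty$. In this case $\sqrt{1+d/(n\varepsilon)}\le C\sqrt{d/(n\varepsilon)}$ and $\kappa=\sigma/\sqrt m\le C\sigma\sqrt{d/(nm\varepsilon)}$. Every term involving $\sigma$ is therefore at most $CR\sigma d/(n\sqrt m\,\varepsilon)$. ∎

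### 5.2 Lower bound: linear losses on a cube

*Proof sketch of Theorem 4.* We use the score attack of Cai et al. [10]. A good solution for a linear loss must correlate with the mean of the data. Integration by parts expresses this correlation as a sum of correlations with the users' scores, and privacy bounds each summand. The details are in Appendix C.2.

## Discussion

Three questions remain. First, our algorithms enumerate subsets of users and their constants are very large. We do not know whether the same rates can be reached in polynomial time. Second, when $d\ll n\varepsilon$ and $\varepsilon\to0$, the bounds of Corollary 2 can differ by a factor of $\sqrt{\log(e/\varepsilon)}$. Third, for losses that are only Lipschitz, Corollary 1 determines the rate only when $n\varepsilon\le\min\{m,\sqrt d\}$. We have not determined the dependence on $\delta$ outside that range.

## References

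[1] M. Afzali, H. Ashtiani, A. Smith. Private evaluation of high-dimensional functions. arXiv:2610.24477, 2026.

[2] K. Amin, M. Joseph, M. Ribero, S. Vassilvitskii. Easy differentially private linear regression. ICLR, 2023.

[3] H. Asi, D. Liu. User-level differentially private stochastic convex optimization: Efficient algorithms with optimal rates. AISTATS, 2024. arXiv:2311.03797.

[4] H. Asi, J. Ullman, L. Zakynthinou. From robustness to privacy and back. ICML, 2023.

[5] B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. NeurIPS, 2018.

[6] R. Bassily, Z. Sun. User-level private stochastic convex optimization with optimal rates. ICML, 2023.

[7] S. Bobkov, M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. Geometric and Functional Analysis, 2000.

[8] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

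[9] G. Brown, M. Gaboardi, A. Smith, J. Ullman, L. Zakynthinou. Covariance-aware private mean estimation without private covariance estimation. NeurIPS, 2021.

[10] T. T. Cai, Y. Wang, L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152, 2023.

[11] C. Dwork, J. Lei. Differential privacy and robust statistics. STOC, 2009.

[12] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[13] J. Fang, W. Dong, K. Yi. Shifted inverse: A general mechanism for monotonic functions under user differential privacy. CCS, 2022.

[14] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, C. Zhang. On user-level private convex optimization. ICML, 2023.

[15] S. Gopi, Y. T. Lee, D. Liu. Private convex optimization via exponential mechanism. COLT, 2022.

[16] S. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. STOC, 2023.

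[17] D. Levy, Z. Sun, K. Amin, S. Kale, A. Kulesza, M. Mohri, A. T. Suresh. Learning with user-level privacy. NeurIPS, 2021. arXiv:2102.11845.

[18] E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268, 2025.

[19] X. Liu, W. Kong, S. Oh. Differential privacy and robust statistics in high dimensions. COLT, 2022.

[20] A. Lowy. Optimal user-level private stochastic convex optimization and mean estimation with heavy tails. arXiv:2611.28460, 2026.

[21] A. Lowy, D. Liu, H. Asi. Faster algorithms for user-level private stochastic convex optimization. NeurIPS, 2024.

[22] G. Lugosi, S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. Annals of Statistics, 2019.

[23] S. Narayanan, V. Mirrokni, H. Esfandiari. Tight and robust private mean estimation with few users. ICML, 2022.

[24] G. F. Steinke, T. Steinke. Privately estimating black-box statistics. COLT, 2026. arXiv:2510.00322.

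[25] T. Steinke, J. Ullman. Between pure and approximate differential privacy. Journal of Privacy and Confidentiality, 2016.

[26] E. Ullah, M. Menart, R. Bassily, C. Guzmán, R. Arora. Public-data assisted private stochastic optimization: Power and limitations. arXiv:2403.03856, 2024.

[27] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Proofs for Section 3

*Proof of Theorem 1.* Let $\gamma=e^{-\eta k/2}$. Fix neighbors $\mathcal S,\mathcal S'$, and mark quantities computed on $\mathcal S'$ with a prime. We may replace the output $\theta_0$ in step 3 by a symbol $\perp$, since undoing this is post-processing.

**The test.** Suppose that $\Gamma=g\ge1$. Then $M'_{k-g+1}\ge M_{k-g}>0$, and

$$0<M'_{2k+g-1}\le M_{2k+g}\le\gamma^{-1}M_{k-g}\le\gamma^{-1}M'_{k-g+1}.$$

Thus $\Gamma'\ge\Gamma-1$, which also holds trivially when $\Gamma\le0$. By symmetry, $|\Gamma-\Gamma'|\le1$.

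The probabilities of consecutive values of $W$ are within a factor $e^\eta$ of each other. Each endpoint has probability at most $e^{-\eta(k-2)/2}=e^\eta\gamma$. Hence the passing probability $\tau=\mathbb P(W\le\Gamma)$ satisfies

$$\tau\le e^\eta\tau'+e^\eta\gamma,\qquad1-\tau\le e^\eta(1-\tau')+e^\eta\gamma.\tag{4}$$

**The sample.** Suppose that $\tau>0$. Then $\Gamma\ge1$ and $\Gamma'\ge0$. By monotonicity in $j$, both datasets satisfy $0<M_{2k}\le\gamma^{-1}M_k$. Let $r=\sum_{j=0}^{2k}e^{-\eta j}b_j$ and $A=\int r$. On both datasets,

$$e^{-2\eta k}M_{2k}\le\gamma e^{-\eta k}M_k\le\gamma A.$$

The ladder property gives $r\le e^\eta r'+e^{-2\eta k}b_{2k}$. Exchanging the datasets and integrating gives $(1-\gamma)A'\le e^\eta A$. For measurable $E\subset\Theta$, it follows that

$$q(E)\le e^\eta\frac{A'}Aq'(E)+\gamma\le\frac{e^{2\eta}}{1-\gamma}q'(E)+\gamma.$$

Multiplying by $1-\gamma$ and using $q(E)\le1$ yields $q(E)\le\min\{1,e^{2\eta}q'(E)\}+2\gamma$. By (4),

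$$\tau q(E)\le e^{3\eta}\tau'q'(E)+(e^\eta+2)\gamma.$$

If $\tau=0$, the probability of an output in $E$ is zero, and no such bound is needed. Adding the bound in (4) for $\perp$, the total additive error is at most $(2e^\eta+2)\gamma\le4e^\eta\gamma$.

**Utility.** If $0<M_{3k}\le\gamma^{-1}M_0$, then $\Gamma=k\ge W$. Moreover, $r\le b_{3k}\sum_je^{-\eta j}$ and $A\ge M_0\sum_je^{-\eta j}$, so $q\le b_{3k}/M_0$. ∎

## B Proofs for Section 4

### B.1 Proof of Proposition 1

In this proof, norms and inner products are those of $H$. We have $\|\mathbb EX_u\|\le\zeta$, and $X_u-\mathbb EX_u$ is an average of $m$ independent copies of $\xi_u\in H$. By Fubini's theorem, $\mathbb E\|\xi_u\|^2\le\nu^2$ and $\|\xi_u\|\le B$ almost surely. For a unit vector $v\in H$, Jensen's inequality gives

$$\mathbb E\langle v,\xi_u\rangle^2\le\int\mathbb E\big(v(\theta)^\top\xi_u(\theta)\big)^2p(\theta)\,d\theta\le\sigma^2.$$

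**Step 1: one direction.** Fix a unit vector $v$. Let $Y=\langle v,X_u-\mathbb EX_u\rangle$ and $s^2=\mathbb EY^2\le\sigma^2/m$. We claim that $\mathbb P(Y\le2\kappa)\ge1/16$.

If $s\le\kappa$, this follows from Chebyshev's inequality. Otherwise $\kappa=B/m<s$. Then $Y$ is a sum of independent centered terms bounded by $s$, so $\mathbb EY^4\le3s^4+s^4=4s^4$. Hölder's inequality gives $s^6\le(\mathbb E|Y|)^2\,\mathbb EY^4$, and hence $\mathbb E|Y|\ge s/2$. Since $Y$ is centered, Cauchy–Schwarz gives

$$\frac s4\le\mathbb E\max\{-Y,0\}\le s\sqrt{\mathbb P(Y<0)},$$

which proves the claim.

Let $a=8\nu/\sqrt m+\zeta$. Markov's inequality gives $\mathbb P(\|X_u\|>a)\le1/64$. Therefore

$$\mathbb P\big(\|X_u\|\le a,\ \langle v,X_u\rangle\le2\kappa+\zeta\big)\ge\frac3{64}.\tag{5}$$

**Step 2: all directions.** We use the uniform counting argument of [22]. Let $w=8a/\sqrt k$ and $t=2\kappa+\zeta+w$. Let $\varphi$ equal $1$ on $(-\infty,t-w]$, equal $0$ on $[t,\infty)$, and be linear in between. Put $I_u=\mathbf 1\{\|X_u\|\le a\}$ and

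$$Q=\sup_{\|v\|=1}\frac1N\sum_{u=1}^N\Big(\mathbb E\big[I_u\varphi(\langle v,X_u\rangle)\big]-I_u\varphi(\langle v,X_u\rangle)\Big).$$

Let $e_1,\dots,e_N$ be independent random signs. The function $\varphi$ is $(1/w)$-Lipschitz, so symmetrization and contraction give

$$\mathbb EQ\le\frac2{Nw}\,\mathbb E\Big\|\sum_ue_uI_uX_u\Big\|\le\frac{2a}{w\sqrt N}=\frac1{64}.$$

Changing one $X_u$ changes $Q$ by at most $1/N$. By McDiarmid's inequality, $Q\le2/64$ except with probability $e^{-2N/64^2}=e^{-k/8}$. On this event, (5) implies that for every unit vector $v$, at least $N/64=4k$ users satisfy

$$\|X_u\|\le a\qquad\text{and}\qquad\langle v,X_u\rangle\le t.\tag{6}$$

**Step 3: greedy selection.** Let $|U|\ge N-3k$. We choose distinct users $u_1,\dots,u_k\in U$ in order, writing $y_i=X_{u_1}+\dots+X_{u_i}$ and $y_0=0$.

At step $i<k$, take $v=y_i/\|y_i\|$, or any unit vector if $y_i=0$. At least $4k-3k-i\ge1$ unused users in $U$ satisfy (6). Choose one of them as $u_{i+1}$. Then

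$$\|y_{i+1}\|^2\le\|y_i\|^2+2t\|y_i\|+a^2\le(\|y_i\|+t)^2+a^2.$$

By induction, $\|y_i\|\le it+a\sqrt i$. Thus $V=\{u_1,\dots,u_k\}$ satisfies $\|X_V\|\le t+a/\sqrt k=\rho$. Each of its members has $\|X_u\|\le a\le\sqrt k\,\rho$. ∎

### B.2 Proof of Theorem 2

The condition on $n$ ensures that $k\ge1$, $k\ge cn\varepsilon$ and $e^{-8k}\le\delta$.

**Privacy.** Suppose that two datasets of $N$ users agree outside user $u$. Any set $U'$ of size $N-3k+j+1$ contains a set $U$ of size $N-3k+j$ that avoids $u$. The densities $p_V$ with $V\subset U$ are the same on both datasets. Hence

$$b_j\le\max_{V\subset U}p_V\le\max_{V\subset U'}p'_V.$$

Minimizing over $U'$ gives $b_j\le b'_{j+1}$, so the $b_j$ form a ladder.

By Theorem 1, steps 2–5 are $(48,\delta_1)$-DP with $\delta_1=4e^{16-8k}$. Since $N/n\le e^{-48}\varepsilon$, Fact 1 shows that the whole algorithm is $(\varepsilon,e^{-8k})$-DP.

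For utility, we condition on which users are kept. Let $h_u=f_u-F$, and let

$$p(\theta)\propto\exp\Big(-\beta F(\theta)-\frac{\beta\lambda}2\|\theta-\theta_0\|^2\Big).$$

Let $\mathcal E$ be the event of Proposition 1 for this $p$. Call $V$ *balanced* if it satisfies the two inequalities of that proposition.

**The test passes on $\mathcal E$.** Both $p$ and $p_V$ are $\beta\lambda$-strongly log-concave, and $p\propto p_Ve^{\beta h_V}$. Since $\log(p/p_V)-\beta h_V$ is constant, averaging under $p$ shows that

$$\log\frac{p(\theta)}{p_V(\theta)}=D_{\rm kl}(p\,\|\,p_V)+\beta\big(h_V(\theta)-\mathbb E_ph_V\big).\tag{7}$$

Recall that $\beta/\lambda=k/(256\rho)^2$. For balanced $V$, Fact 2 bounds the first term by $\frac\beta{2\lambda}\|X_V\|_H^2\le k/4$. The second term is at most

$$\Psi(\theta)=\frac\beta k\sum_{u:\ \|X_u\|_H\le\sqrt k\rho}\big|h_u(\theta)-\mathbb E_ph_u\big|,$$

which does not depend on $V$. By the Poincaré inequality,

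$$\mathbb E_p\Psi\le\frac\beta k\cdot N\cdot\frac{\sqrt k\,\rho}{\sqrt{\beta\lambda}}=k.$$

On $\mathcal E$, every $U$ in the definition of $b_0$ contains a balanced set. So (7) gives $b_0\ge p\,e^{-k/4-\Psi}$, and Jensen's inequality gives $M_0\ge e^{-5k/4}$.

On the other hand, $b_{3k}\le\sum_Vp_V$ and $\binom Nk\le(256e)^k\le e^{6.6k}$. Thus $0<M_{3k}\le e^{8k}M_0$. By Theorem 1 with $\eta=16$, the output $\hat\theta$ has density

$$q\le e^{8k}\binom Nk^{-1}\sum_Vp_V.\tag{8}$$

**Optimization error.** Let $\omega(\theta)=\min_{|V|=k}\big(f_V(\theta)-f_V(\theta^*)\big)$. Write $p_V\propto e^{-\Phi_V}$, where $\Phi_V$ has minimum value $0$, attained at $\theta_V$. Convexity gives $\Phi_V((\theta+\theta_V)/2)\le\Phi_V(\theta)/2$. A change of variables then gives $\int_\Theta e^{-\Phi_V/2}\le2^d\int_\Theta e^{-\Phi_V}$, that is, $\mathbb E_{p_V}e^{\Phi_V/2}\le2^d$. Also,

$$\Phi_V(\theta)\ge\Phi_V(\theta)-\Phi_V(\theta^*)\ge\beta\big(\omega(\theta)-\lambda R^2/2\big).$$

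Together with (8), this shows that on $\mathcal E$,

$$\mathbb E_q\exp\Big(\frac\beta2\big(\omega-\lambda R^2/2\big)\Big)\le e^{8k}2^d.$$

By Jensen's inequality and the choice of $\lambda$ and $\beta$,

$$\mathbb E_q\,\omega\le\frac{\lambda R^2}2+\frac{16k+2d}\beta\le CR\rho\sqrt{1+\frac dk}.\tag{9}$$

**Generalization error.** Let $Y_u(\theta)=\max\{h_u(\theta^*)-h_u(\theta),0\}$. Using the set $V$ that attains $\omega(\theta)$, we get

$$F(\theta)-F(\theta^*)\le\omega(\theta)+\frac1k\sum_{u=1}^NY_u(\theta).\tag{10}$$

Let $\hat\theta'$ be the output of steps 2–5 after $S_u$ is replaced by an independent copy. It is independent of $S_u$, so (2) gives

$$\mathbb EY_u(\hat\theta')\le R\Big(\frac\sigma{\sqrt m}+\zeta\Big).$$

Convexity of $f_u$ gives $\sup_\theta Y_u(\theta)\le R\|\nabla f_u(\theta^*)\|+GR$. The expectation of this bound is at most $R(2G+\zeta+\nu/\sqrt m)$. Apply (1) conditionally on both datasets, and then average:

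$$\mathbb EY_u(\hat\theta)\le e^{48}R\Big(\frac\sigma{\sqrt m}+\zeta\Big)+\delta_1R\Big(2G+\zeta+\frac\nu{\sqrt m}\Big).\tag{11}$$

**Conclusion.** Outside $\mathcal E$, the excess risk is at most $GR$. We combine (9)–(11), using $N/k=256$, $Y_u\ge0$ and $\delta_1\le C/\sqrt k$. This gives

$$\operatorname{Risk}\le CR\Big[\rho\sqrt{1+\frac dk}+\frac\sigma{\sqrt m}+Ge^{-k/8}\Big].$$

Substituting (3) and $k\ge cn\varepsilon$ proves the theorem. ∎

## C Proofs for Section 5

### C.1 Proof of Proposition 2

The hypotheses give $3k\le n/2$, $\eta k\ge n\varepsilon/36\ge5d$ and $j_0=36d/\varepsilon\le n$.

**Privacy.** Suppose that $T$ certifies $\theta$ and that user $u$ is replaced. Every subset of $T\setminus\{u\}$ still certifies $\theta$. Hence $K_j\subset K'_{j+1}$, and the indicators form a ladder. By Theorem 1, the algorithm is $(\varepsilon,6e^{-n\varepsilon/72})$-DP, and the second parameter is at most $\delta$.

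**Stability under deletions.** Fix a set $D$ of $j\ge1$ users. By (2), we have $\operatorname{osc}(F_D-F)\le\zeta R$, and Fact 3 applies to $f_D-F_D$ with $s=\sigma/\sqrt{jm}$. So with probability at least $1-2e^{-t}$,

$$\operatorname{osc}(f_D-F)\le\zeta R+C\sigma R\sqrt{\frac{d+t}{jm}}.\tag{12}$$

Let $\mathcal E$ be the event that (12) holds for all $1\le j\le n/2$ and all $D$ of size $j$, with $t=n\varepsilon+2j\log(en/j)$. Since $\binom nj\le(en/j)^j$, a union bound gives $\mathbb P(\mathcal E^c)\le2e^{-n\varepsilon}$.

The function $f_{[n]}$ is the average of the $f_D$ with $|D|=j$. On $\mathcal E$, therefore, $\operatorname{osc}(f_{[n]}-F)$ obeys the same bound. For $U=[n]\setminus D$ we have $f_U-f_{[n]}=\frac j{n-j}(f_{[n]}-f_D)$. Using $d\le n\varepsilon$, we obtain

$$\operatorname{osc}(f_U-f_{[n]})\le2\zeta R+\frac{C\sigma R}{n\sqrt m}\,\psi(j),\qquad\text{where }\psi(j)=\sqrt{jn\varepsilon}+j\sqrt{\log(en/j)}.$$

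On $(0,n]$, the function $\psi$ is increasing and $\psi(j)/j$ is decreasing. Hence $\psi(j)\le\psi(j_0)(1+j/j_0)$. Moreover,

$$\frac{\psi(j_0)}n\le6\sqrt{\frac dn}+\frac{36d}{n\varepsilon}\sqrt{\log(e+n\varepsilon/d)}.$$

If $C_0$ is large enough, it follows that on $\mathcal E$, for all $|U|\ge n/2$ and all $\theta$,

$$\big|\operatorname{gap}_U(\theta)-\operatorname{gap}_{[n]}(\theta)\big|\le\operatorname{osc}(f_U-f_{[n]})\le\alpha_{n-|U|}.\tag{13}$$

**Volumes.** Assume $\mathcal E$, and let $L(x)=\{\theta\in\Theta:\operatorname{gap}_{[n]}(\theta)\le x\}$. By (13), the set $[n]$ certifies every point of $L(\alpha)$. Taking $U=T$ in the definition of certification and using (13) again shows that $K_j\subset L(3\alpha_j)$.

The set $L(\alpha)$ has positive volume. By convexity, for $x\ge1$ the set $L(x\alpha)$ lies in the dilation of $L(\alpha)$ by the factor $x$ about a minimizer of $f_{[n]}$. Therefore

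$$\frac{M_j}{M_0}\le3^d\Big(1+\frac j{j_0}\Big)^d\le3^de^{\eta j/12}.\tag{14}$$

Since $\eta k\ge5d$, this gives $M_{3k}/M_0\le e^{\eta k/2}$, and the test passes.

**Risk.** On $\mathcal E$, the output $\hat\theta$ is uniform on $K_J$, where $\mathbb P(J=j)\propto e^{-\eta j}M_j$ for $0\le j\le2k$. By (14) and $M_j\ge M_0$,

$$\mathbb E\big[e^{\eta J/2}\mid\mathcal S\big]\le3^d\,\frac{\sum_{j=0}^{2k}e^{-\eta j/3}}{\sum_{j=0}^{2k}e^{-\eta j}}\le3^{d+1}.$$

The last step uses $e^{-\eta j/3}\le e^{-\eta\lfloor j/3\rfloor}$. Jensen's inequality gives $\eta\,\mathbb E[J\mid\mathcal S]\le5d$, and so

$$\mathbb E\big[\operatorname{gap}_{[n]}(\hat\theta)\mid\mathcal S\big]\le3\alpha\Big(1+\frac5{12}\Big)\le5\alpha.$$

Finally, $F(\hat\theta)-F(\theta^*)\le\operatorname{gap}_{[n]}(\hat\theta)+\operatorname{osc}(f_{[n]}-F)$. Integrating the tail bound (12) with $D=[n]$ gives $\mathbb E\operatorname{osc}(f_{[n]}-F)\le C\alpha$. The event $\mathcal E^c$ contributes at most $2GRe^{-n\varepsilon}$. ∎

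### C.2 Proof of Theorem 4

Let $\Theta=[-R/(2\sqrt d),R/(2\sqrt d)]^d$, let $\mathcal Z$ be the ball of radius $G$, and let $\ell(\theta;z)=-\langle\theta,z\rangle$. Set

$$Q=\min\{n\varepsilon,\sqrt{nd}\},\qquad s=\min\Big\{\frac G{2\sqrt d},\ \frac{\sigma\sqrt d}{8\pi\sqrt m\,Q}\Big\}.$$

Draw $\mu$ uniformly from $[-s,s]^d$. Given $\mu$, each sample is $Z=\mu+\sigma\xi$, where the coordinates of $\xi$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. Then $\|Z\|\le(s+\sigma)\sqrt d\le G$, and Assumption 2 holds by Hoeffding's lemma.

Write $\hat\theta=\mathsf A(\mathcal S)$. Averaged over $\mu$, the excess risk is

$$\frac R{2\sqrt d}\,\mathbb E\|\mu\|_1-\mathbb E\langle\hat\theta,\mu\rangle=\frac{Rs\sqrt d}4-\mathbb E\langle\hat\theta,\mu\rangle.\tag{15}$$

**Reduction to scores.** The noise density, extended by zero, is continuously differentiable and has Fisher information $\pi^2$. Let $T_u$ be the gradient in $\mu$ of the log-likelihood of $S_u$. Given $\mu$, the $T_u$ are independent and centered, with covariance $(\pi^2m/\sigma^2)I_d$.

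Let $g(\mu)=\mathbb E[\hat\theta\mid\mu]$. Differentiation under the integral and integration by parts give, respectively,

$$\partial_ig_i(\mu)=\sum_u\mathbb E[\hat\theta_iT_{u,i}\mid\mu],\qquad\mathbb E[\mu_ig_i(\mu)]=\mathbb E\Big[\frac{s^2-\mu_i^2}2\,\partial_ig_i(\mu)\Big].$$

Hence $\mathbb E\langle\hat\theta,\mu\rangle=\sum_u\mathbb E\langle\hat\theta,Y_u\rangle$, where $Y_{u,i}=\frac12(s^2-\mu_i^2)T_{u,i}$. Given $\mu$, the $Y_u$ are independent and centered, with covariance at most $v^2I_d$ for $v=\pi s^2\sqrt m/(2\sigma)$.

**Two bounds on the correlation.** Since $\|\hat\theta\|\le R/2$, Cauchy–Schwarz gives $\sum_u\mathbb E\langle\hat\theta,Y_u\rangle\le\frac R2v\sqrt{nd}$.

For the second bound, let $\hat\theta'$ be the output after $S_u$ is resampled. Given $\mu$, it is independent of $Y_u$, so $\mathbb E\langle\hat\theta',Y_u\rangle=0$. Apply (1), in both directions, to the positive and negative parts of $\langle\cdot,Y_u\rangle$. This gives

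$$\mathbb E\langle\hat\theta,Y_u\rangle\le(e^\varepsilon-1)\,\mathbb E|\langle\hat\theta',Y_u\rangle|+\delta R\,\mathbb E\|Y_u\|\le\varepsilon Rv+\delta Rv\sqrt d\le2\varepsilon Rv.$$

Together, the two bounds give

$$\mathbb E\langle\hat\theta,\mu\rangle\le2RvQ=\frac{\pi Rs^2\sqrt m\,Q}\sigma\le\frac{Rs\sqrt d}8.$$

By (15), some $\mu$ has excess risk at least $Rs\sqrt d/8$. Since $d/Q=\max\{d/(n\varepsilon),\sqrt{d/n}\}$, this is at least $c\,\mathfrak r$. ∎
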